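# THE EXACT NUMBER OF OBSERVATIONS NEEDED TO DISCOVER A SYNTACTIC TRANSLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For every known deterministic right linear grammar, we determine the least worst-case number of adaptively chosen sentences from which an unknown syntactic translation can be discovered. The number depends only on the graph of strong components and on which components contain a cycle. For a strongly connected grammar with a cycle and $t$ terminating productions it is $t+1$. For order-preserving translations of context-free derivation trees, we give an upper bound involving only the productions that cannot be pumped. Only observations are counted; their lengths are unrestricted.

## 1. INTRODUCTION

Let $G=(V_N,V_T,P,S)$ be a deterministic right linear grammar with $n$ variables and $m$ productions. Its *wiring diagram* [11] has the variables and one further symbol $F$ as nodes. A production $A\to aB$ gives an arc from $A$ to $B$, and a *terminating* production $A\to a$ gives an arc from $A$ to $F$. We write $E$ for the arc set, identify sentences with walks from $S$ to $F$, and assume that every node lies on such a walk.

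**Definition.** Let $\Phi$ be a nonempty finite alphabet. A *syntactic translation* is a map $f:E\to\Phi^*$, extended to walks by concatenation. Two translations are *equivalent*, $f\sim g$, if they agree on all sentences.

An observer $\mathcal O$ knows $G$ and $\Phi$ but not $f$. In one *observation* $\mathcal O$ chooses a sentence $w$ and is told $f(w)$. The choice may depend on the earlier answers. Let $Q(G)$ be the least $q$ such that some deterministic strategy finds every $f$, up to equivalence, with at most $q$ observations.

Thrift [11] proved that finitely many observations suffice. His construction uses one sentence for each arc outside a spanning tree on $V_N$, so it gives $Q(G)\le m-n+1$. In later terminology it produces a *test set*; linear test sets for regular languages were also found by Karhumäki, Rytter and Jarominek [4]. For context-free grammars, Mayer and Hamza [6] reduced the polynomial test sets used by Plandowski [8] to the optimal cubic size. Mayer, Hamza and Kunčak [7] learn tree-to-string translations of an algebraic data type adaptively, with a number of questions linear in the size of the type. Related problems are the discovery of numerical weights from path costs [1], and the learning of transducers of unknown structure with the help of equivalence queries [2, 10].

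The bounds just quoted grow with the whole grammar. We show that the size of its recursive part is irrelevant.

- Theorem 1 describes all sets of sentences that suffice when chosen in advance. Their least size is $m-n+1$.
- Theorem 2, the main result, determines $Q(G)$ for every $G$. In particular, if $b$ arcs lie on no cycle and the variables form $\gamma$ strong components, then
$$b-\gamma+1\le Q(G)\le 2(b-\gamma+1).$$
- Theorem 3 gives an upper bound for order-preserving translations of context-free derivation trees. It is linear in the size of the productions that cannot be pumped. Two observations suffice when $S$ derives a form containing $S$ twice.

For example, the grammar
$$S\to aV\mid bT,\quad T\to aT\mid cU\mid b,\quad U\to bS\mid a,\quad V\to cU\mid bU$$
is treated in [11] with six sentences. Here $Q(G)=3$, and this remains true if any number of variables and nonterminating productions are added, provided the variables stay strongly connected.

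Our strategies use long sentences, and Section 4 shows that this is unavoidable in general. Unlike [7], we make no claim of polynomial running time.

## 2. ROUTE LISTS

For a walk $u$, let $\#u\in\mathbb Q^E$ record how often each arc occurs in $u$.

**LEMMA 1:** The $n-1$ equations
$$\sum_{e\text{ into }A}x(e)=\sum_{e\text{ out of }A}x(e)\qquad(A\ne S,F)\tag{1}$$
are independent, and their solution space is spanned by the vectors $\#w$ of sentences. This space therefore has dimension $m-n+1$.

*Proof:* Take a spanning tree directed away from $S$. The tree arcs entering the nodes $A\neq S,F$ give a nonsingular triangular submatrix of (1).

Every $\#w$ satisfies (1). Suppose $y$ is orthogonal to every $\#w$. Two walks from $S$ to a node $A$ have a common continuation to $F$, so $y\cdot\#u$ has the same value $\pi(A)$ for all such walks $u$. We have $\pi(S)=\pi(F)=0$, and $y(e)=\pi(B)-\pi(A)$ for an arc $e$ from $A$ to $B$. Thus $y$ is a combination of the rows of (1). ∎

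**Definition.** An arc is *transient* if it lies on no cycle. A strong component is *cyclic* if it contains an arc. Contracting each strong component to a node and keeping all transient arcs gives an acyclic multigraph. A *route* is a path in this multigraph from the component of $S$ to $F$.

The transient arcs of a sentence form a route, and every route arises in this way. We identify a route with its 0–1 vector, indexed by the transient arcs. By Lemma 1, applied to the contracted diagram, the routes span a space of dimension
$$\rho=b-\gamma+1.$$

**Definition.** Let $R_1,\dots,R_q$ be a list of routes, with repetitions allowed. Let $U_j$ be the set of arcs used by $R_1,\dots,R_{j-1}$. The index $j$ is *spare* if
$$R_j=\nu_j+\sum_{i\ne j}\lambda_{ji}R_i\tag{2}$$
for some rational numbers $\lambda_{ji}$ and some rational vector $\nu_j$ supported in $U_j$. The list is *admissible* if

(i) it spans the space of all routes, and

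(ii) every cyclic component lies on $R_j$ for some spare $j$.

We denote the least length of an admissible list by $\kappa(G)$.

The terms of (2) with $i<j$ can be absorbed in $\nu_j$, so we shall always take the sum over $i>j$.

For example, let the productions be
$$S\to aA\mid bA,\qquad A\to a\mid b\mid c_1A\mid\dots\mid c_kA.\tag{3}$$
The routes are $aa,ab,ba,bb$, and $\rho=3$. The list $aa,bb,ab$ spans, and its third index is spare because $ab$ uses no new arc. Hence $\kappa(G)=3$ for every $k$.

Let $\tau$ be the least number of routes that together meet all cyclic components. A basis of routes uses every transient arc, so $\tau\le\rho$. For the same reason, a basis followed by $\tau$ such routes is admissible. Thus
$$\rho\le\kappa(G)\le\rho+\tau\le2\rho,\tag{4}$$
and $\kappa(G)$ can be found by a finite search.

**LEMMA 2:** In an admissible list, every cyclic component $C$ lies on two members $R_i,R_j$ with $i<j$ and $j$ spare.

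*Proof:* Take a spare $j$ with $C$ on $R_j$, and suppose no earlier member meets $C$. The arc by which $R_j$ leaves $C$ is not in $U_j$. By (2) it belongs to some $R_k$ with $k>j$ and $\lambda_{jk}\ne0$. Solving (2) for $R_k$ shows that $k$ is spare, since $U_j\subseteq U_k$. The pair $R_j,R_k$ is as required. ∎

## 3. INDUCTION FROM FIXED SENTENCES

Call a set $W$ of sentences *determining* if any two translations that agree on $W$ are equivalent.

**THEOREM 1:** A set $W$ is determining if and only if the vectors $\#w$, $w\in W$, have rank $m-n+1$.

*Remark:* Thrift's set is therefore as small as a set fixed in advance can be. Moreover, any sample that determines the lengths of all outputs also determines the outputs. The proof encodes words by polynomials, as Saarela [9] does for word equations. The coefficients $J_w$ below are specializations of Fox's derivatives [3].

*Proof:* Suppose the rank is smaller. By Lemma 1 there is an integer vector $y$ orthogonal to $\#w$ for all $w\in W$, but not for all sentences. Write $y=y^+-y^-$ with nonnegative integer vectors $y^\pm$, and fix $\phi\in\Phi$. The translations $e\mapsto\phi^{y^+(e)}$ and $e\mapsto\phi^{y^-(e)}$ agree on $W$ and are inequivalent.

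Now suppose the rank is $m-n+1$, and let $f,g$ agree on $W$. By linearity $|f(w)|=|g(w)|$ for all sentences. As in Lemma 1, the number $\pi(A)=|g(u)|-|f(u)|$ is then the same for all walks $u$ from $S$ to $A$.

Identify the letters of $\Phi$ with $1,\dots,|\Phi|$. For a word $z=z_1\cdots z_l$ put
$$\langle z\rangle=\sum_i z_iX^{i-1}.$$
This encoding is injective, and $\langle zz'\rangle=\langle z\rangle+X^{|z|}\langle z'\rangle$. For an arc $e$ leaving $A$ and a sentence $w$, define elements of $\mathbb Q(X)$ by
$$\delta(e)=\langle f(e)\rangle-X^{\pi(A)}\langle g(e)\rangle,\qquad J_w(e)=\sum_{w=uev}X^{|f(u)|},$$
where the sum is over the occurrences of $e$ in $w$. Then
$$\langle f(w)\rangle-\langle g(w)\rangle=\sum_{e\in E}J_w(e)\,\delta(e).\tag{5}$$

Every $J_w$ satisfies
$$\sum_{e\text{ into }A}X^{|f(e)|}J(e)=\sum_{e\text{ out of }A}J(e)\qquad(A\ne S,F),\tag{6}$$
because a prefix $u$ of $w$ ending at $A$ contributes $X^{|f(u)|}$ to each side.

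At $X=1$ the system (6) becomes (1), and $J_w$ becomes $\#w$. A minor that is nonzero at $X=1$ is a nonzero polynomial. Hence the solution space of (6) has dimension $m-n+1$ over $\mathbb Q(X)$, and the vectors $J_w$ with $w\in W$ span it. The right side of (5) vanishes for these vectors, so it vanishes for every sentence. Thus $f\sim g$. ∎

## 4. THE ADAPTIVE SOLUTION

We need one elementary fact about words.

**LEMMA 3:** Suppose $ux^kv=u'x'^kv'$ in $\Phi^*$, where $|x|=|x'|$ and $k>\bigl||u|-|u'|\bigr|$. Then $uv=u'v'$.

*Proof:* We may assume that $x$ is nonempty and, by symmetry, that $u'=ud$. Then $x^kv=dx'^kv'$ and $|d|\le(k-1)|x|$. So $dx'$ is a prefix of $x^k$, and $d$ is a prefix of $x^{k-1}$. Consequently $xd$ and $dx'$ are prefixes of $x^k$ of the same length, and they are equal. It follows that $x^kv=x^kdv'$. Hence $v=dv'$ and $uv=u'v'$. ∎

**THEOREM 2:** For every $G$ as in Section 1 and every nonempty finite $\Phi$,
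$$Q(G)=\kappa(G).$$

*Remark:* The upper bound starts from a familiar trick. A polynomial with nonnegative integer coefficients is determined by two values, the first of which bounds the coefficients. Here a first visit to a component bounds the output lengths of its cycles, and a later visit on a spare route determines them. Theorem 1 then takes us from lengths to words.

*Proof that $Q(G)\le\kappa(G)$:* Fix an admissible list $R_1,\dots,R_q$.

*Basic loops.* Choose a node in each strong component, called its *hub*, with $S$ and $F$ among the hubs. For each node $A$ choose, inside its component, a walk $\mathrm{out}(A)$ from the hub to $A$ and a walk $\mathrm{in}(A)$ from $A$ to the hub. Take both empty when $A$ is a hub. For a node $A$ and an arc $e$ from $A$ to $B$, put
$$\hat A=\mathrm{out}(A)\,\mathrm{in}(A),\qquad \hat e=\mathrm{out}(A)\,e\,\mathrm{in}(B).$$
The *basic loops* of a cyclic component are the closed walks $\hat e$ for its arcs and $\hat A$ for its nodes other than the hub.

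A route $R=a_1\cdots a_l$ gives a sentence $\hat R=\hat a_1\cdots\hat a_l$, which passes through the hub of each component on $R$. The vector $\#\hat R$ is linear in $R$. If a sentence $w=e_1\cdots e_l$ has intermediate nodes $A_1,\dots,A_{l-1}$, then $\#w=\sum\#\hat e_i-\sum\#\hat A_i$. Therefore, if $w$ has route $R$,
$$\#w-\#\hat R\ \text{ lies in the span of the vectors } \#c \text{ of basic loops.}\tag{7}$$

*The strategy.* For each cyclic component $C$, let $i(C)$ be the first index whose route meets $C$. By Lemma 2 choose a spare index $j(C)>i(C)$ whose route also meets $C$. Fix a relation (2) for each chosen index.

At step $j$, $\mathcal O$ observes the sentence $w_j$ obtained from $\hat R_j$ by two kinds of insertion.

1. For each $C$ with $i(C)=j$, insert every basic loop of $C$ once at its hub.
2. Let $c_1,\dots,c_r$ be the basic loops of all components with $j(C)=j$. If there are any, let $N_j$ be the greatest length of an earlier answer, and choose an integer
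$$K_j>N_j\max(1,\|\nu_j\|_1).$$
For $s=1,\dots,r$, insert $K_j^{\,s}$ consecutive copies of $c_s$ at its hub.

Suppose $f$ and $g$ give the same answers to $w_1,\dots,w_q$. We show that $f\sim g$. Put $y(u)=|f(u)|-|g(u)|$. Then $y(w_j)=0$ for all $j$, and
$$|y(u)|\le N_j\quad\text{whenever $u$ is a subwalk of one of }w_1,\dots,w_{j-1}.\tag{8}$$

*The lengths agree.* We prove that $y$ vanishes on the basic loops of $C$, by downward induction on $j=j(C)$.

Every loop inserted in a sentence $w_i$ with $i>j$ belongs to a component $C'$ with $j(C')>j$. So does every loop inserted in $w_j$ by rule 1. By the induction hypothesis $y$ vanishes on these loops. Hence $y(\hat R_i)=0$ for $i>j$, and
$$y(\hat R_j)+\sum_{s=1}^r y(c_s)K_j^{\,s}=0.\tag{9}$$
Relation (2) now gives
$$y(\hat R_j)=\sum_{a\in U_j}\nu_j(a)\,y(\hat a).$$
Each $\hat a$ with $a\in U_j$, and each $c_s$, is a subwalk of an earlier sentence. By (8), the integers $y(\hat R_j),y(c_1),\dots,y(c_r)$ are all smaller than $K_j$ in absolute value. By (9), the first nonzero one among them would be divisible by $K_j$. So they all vanish, which completes the induction.

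It follows that $y(\hat R_j)=0$ for every $j$. By (i) and (7), $y(w)=0$ for every sentence $w$. In particular, for walks $u$ starting at $S$, the value $y(u)$ depends only on the last node of $u$.

*The words agree.* Let $Y$ be the span of the vectors $\#w$ of those sentences for which $f(w)=g(w)$. Let $c$ be a basic loop of $C$, and put $j=j(C)$. Then $w_j=uc^kv$, where $k\ge K_j>N_j$ and $u$ ends at the hub of $C$.

A prefix of the earlier sentence $w_{i(C)}$ ends at the same hub, so $|y(u)|\le N_j$ by (8). Also $y(c)=0$. Lemma 3 therefore gives $f(uv)=g(uv)$, and so
$$k\,\#c=\#w_j-\#(uv)\in Y.$$
Thus $Y$ contains the vectors of all basic loops. It contains each $\#w_j$, and hence each $\#\hat R_j$. By (i) and (7) it contains the vector of every sentence. Theorem 1 gives $f\sim g$.

Finally, every arc occurs in some $w_j$, so the answers bound every $|f(e)|$. A finite search produces a translation consistent with them, and any such translation is equivalent to $f$.

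*Proof that $Q(G)\ge\kappa(G)$:* We use only translations $f_x(e)=\phi^{x(e)}$, where $x\in\mathbb N^E$ and $\phi$ is a fixed letter. Vectors indexed by the transient arcs are extended to $E$ by zero.

Consider the triples $(R,\mathcal R,U)$ in which $R$ is a route, $\mathcal R$ is a set of routes, $U$ is a set of transient arcs, and $R$ is outside the span of $\mathcal R$ and the vectors supported in $U$. For each such triple fix a rational vector $z$ on the transient arcs with
$$z\cdot R=1,\qquad z\cdot R'=0\quad(R'\in\mathcal R),\qquad z|_U=0.$$
There are finitely many triples. So there are positive integers $M,H$, depending only on $G$, such that every $Mz$ is integral with entries at most $H$ in absolute value.

Take a correct strategy using at most $Q(G)$ observations. We construct $x$ while running it. When it asks for $w_j$, put
$$L_j=1+|w_1|+\dots+|w_j|,$$
set $x(e)=HL_j$ for each arc of $w_j$ not yet assigned, and answer $f_x(w_j)$. The answers are always consistent with some translation, so the strategy stops after $q\le Q(G)$ steps. Give the remaining arcs the value $HL_q$.

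Let $R_j$ be the route of $w_j$. We claim that $R_1,\dots,R_q$ is admissible. Otherwise we shall find an integer vector $y$ with $x+y\ge0$ that is orthogonal to every $\#w_j$ but not to every $\#w$. Then $f_x$ and $f_{x+y}$ are inequivalent and give the same answers, a contradiction.

If (i) fails, choose a route $R$ outside the span of the list. Take $y=Mz$ for the triple $(R,\{R_1,\dots,R_q\},\emptyset)$. Every entry of $x$ is at least $H$, so $x+y\ge0$. A sentence $w$ with route $R$ has $y\cdot\#w=M\neq0$.

If (ii) fails for a cyclic component $C$, choose an arc $e$ of $C$, and let $n_j$ be the number of its occurrences in $w_j$. When $n_j>0$, the route $R_j$ meets $C$, so $j$ is not spare. In that case let $z_j$ be the vector of the triple $(R_j,\{R_i:i\ne j\},U_j)$. With $\mathbf 1_e$ the unit vector at $e$, put
$$y=M\Bigl(\mathbf 1_e-\sum_{j:\,n_j>0}n_jz_j\Bigr).$$
Then $y\cdot\#w_i=M(n_i-n_i)=0$ for every $i$.

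If a transient arc $a$ first occurs in $w_t$, then $z_j(a)=0$ for $j>t$. Hence
$$|y(a)|\le H\sum_{j\le t}n_j\le HL_t=x(a).$$
The same estimate with $t=q$ holds for an unused transient arc. On the other arcs $y\ge0$. Thus $x+y\ge0$.

Finally, a cycle $c$ through $e$ has $y\cdot\#c>0$. Choose sentences $uv$ and $ucv$. Their vectors cannot both be orthogonal to $y$.

This proves the claim, and so $Q(G)\ge q\ge\kappa(G)$. ∎

**COROLLARY:** We have $\rho\le Q(G)\le\rho+\tau\le2\rho$. If every route has an arc lying on no other route, then $Q(G)=\rho+\tau$. In particular, if the variables form one cyclic component and there are $t$ terminating productions, then $Q(G)=t+1$.

*Proof:* The inequalities are (4). Under the additional hypothesis the routes are independent, so an admissible list contains all $\rho$ of them. A route listed only once cannot satisfy (2), because of its private arc. The routes listed at least twice must therefore meet every cyclic component, and there are at least $\tau$ of them. In the last case the routes are the $t$ terminating arcs, and $\tau=1$. ∎

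Both ends of the range occur for grammars with cycles. For (3) we have $Q(G)=\rho=3$, whereas a fixed set needs $k+3$ sentences. For $S\to a_iA_i$, $A_i\to aA_i\mid b$ $(1\le i\le k)$, we have $Q(G)=2\rho=2k$.

To see that long sentences are needed, consider
$$S\to a_1S\mid\dots\mid a_{m-1}S\mid a_m.$$
It has $(N+1)^m$ inequivalent translations $f_x$ with all $x(e)\le N$. A strategy that handles these with $q$ sentences of length at most $L$ receives at most $(LN+1)^q$ different sequences of answers. Hence $L\ge(N+1)^{m/q-1}$.

## 5. CONTEXT-FREE TRANSLATIONS

Now let $G$ be a context-free grammar in which every variable is reachable and productive. An *$A$-tree* is a complete derivation tree with root $A$.

**Definition.** Let $k_p$ be the number of occurrences of variables on the right side of a production $p$. An *order-preserving translation* $f$ assigns words $x_0,\dots,x_k\in\Phi^*$ to each $p$, where $k=k_p$, and acts on trees by
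$$f\bigl(p(s_1,\dots,s_k)\bigr)=x_0f(s_1)x_1\cdots f(s_k)x_k.$$
The observer submits $S$-trees, and equivalence means agreement on all $S$-trees.

This includes the translations of [7]. For an unambiguous grammar, submitting a tree is the same as submitting a sentence.

**Definition.** An *$(A,B)$-context* $d$ is an $A$-tree with one $B$-subtree replaced by a hole. Filling the hole with $t$ gives $d[t]$. The *spine* of $d$ is the path from the root to the hole. A *pump at $A$* is an $(A,A)$-context. A production is *transient* if it occurs in no pump. A *component* is a class of mutually reachable variables. It is *branching* if one, and hence each, of its variables derives a form containing that variable twice.

**THEOREM 3:** If the component of $S$ is branching, two adaptive observations suffice to discover any order-preserving translation up to equivalence. Otherwise
$$\sum_{p\text{ transient}}(3k_p+2)$$
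adaptive observations suffice.

*Remark:* For example, two observations suffice for the expressions over any finite set of constants and operators that includes a constant and a binary operator.

The proof uses two lemmas. Call a set $\mathcal F$ of $S$-trees *compressible* if, for every finite set $\mathcal H$ of translations, there is a tree $t\in\mathcal F$ such that members of $\mathcal H$ agreeing on $t$ agree on all of $\mathcal F$. The first lemma is modelled on the standard fact that connected algebraic groups generate a connected group.

**LEMMA 4:** Let $c$ be an $(S,A)$-context. The set $\{c[t]:t\in\mathcal T\}$ is compressible in each of the following cases.

(a) $\mathcal T=\{d[s]:d\text{ is an }(A,B)\text{-context}\}$, where $B$ is in the component of $A$ and $s$ is a fixed $B$-tree.

(b) $\mathcal T$ is the set of all $A$-trees, and the component of $A$ is branching.

*Proof:* Set $X=|\Phi|+1$ in the encoding of Section 3. Then
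$$\mu(z)=\begin{pmatrix}X^{|z|}&\langle z\rangle\\0&1\end{pmatrix}$$
is an injective morphism from $\Phi^*$ to real matrices. Represent a tree $t$ by the vector $\bar t=(\mu(g(t)))_{g\in\mathcal H}$.

For a context $d$ and a translation $g$ there are words $u,v$ with $g(d[t])=u\,g(t)\,v$ for all $t$. So $d$ acts on these vectors by a linear operator $\bar d$, whose blocks have the form $Z\mapsto\mu(u)Z\mu(v)$. Its eigenvalues are powers of $X$, so they are positive and $\bar d$ is invertible. Let $\Gamma$ be the group generated by the operators of the pumps at $A$.

The vectors of $\mathcal T$ lie in one orbit of $\Gamma$. In case (a), let $d,d'$ be $(A,B)$-contexts and let $e$ be a $(B,A)$-context. Then
$$\bar d'=(\bar d'\bar e)(\bar d\bar e)^{-1}\bar d.$$
In case (b) there is an $A$-tree $D(\square,\square)$ with two holes labelled $A$. For any $A$-trees $t,t'$, the pump $D(t,\square)$ applied to $t'$ equals the pump $D(\square,t')$ applied to $t$.

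Fix $t_0\in\mathcal T$. Consider each pair in $\mathcal H$ that differs on some $c[t]$, $t\in\mathcal T$. Choose a linear form $\ell$, the difference of corresponding matrix entries for that pair, and an element $\theta\in\Gamma$, with $\ell(\bar c\,\theta\,\bar t_0)\ne0$. Write each $\theta$ as a product of pump operators and their inverses. Concatenate the lists of pumps used into one list $d_1,\dots,d_r$. Each of the finitely many functions
$$(k_1,\dots,k_r)\mapsto\ell\bigl(\bar c\,\bar d_1^{\,k_1}\cdots\bar d_r^{\,k_r}\,\bar t_0\bigr)$$
is then nonzero at some point of $\{-1,0,1\}^r$.

By the Jordan form, these functions are linear combinations on $\mathbb Z^r$ of terms $\prod_i k_i^{a_i}\lambda_i^{k_i}$ with $a_i\in\mathbb N$ and $\lambda_i>0$. They extend to nonzero analytic functions on $\mathbb R^r$, so their product is a nonzero combination of the same kind. Distinct terms of this kind are linearly independent on $\mathbb N^r$. Hence all the functions are nonzero at a common point $(k_1,\dots,k_r)\in\mathbb N^r$.

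The set $\mathcal T$ is closed under pumps at $A$. So $c[d_1^{k_1}\cdots d_r^{k_r}[t_0]]$ belongs to the given set, and it separates all the pairs considered. ∎

Such a tree can be found by enumeration. Indeed, agreement of two translations on either set is an instance of morphism equivalence on a context-free language, which is decidable [8].

We next describe a sufficient sample, which will be compressed rather than observed directly. Varying one subtree at a time comes from the linearization in [8], as presented in [6]. The special role of cyclic subgroups is familiar from equivalence testing [5].

For each variable $A$ fix an $(S,A)$-context $c_A$, with $c_S$ the bare hole. Fix also an $A$-tree $t_A$ whose immediate subtrees are among the $t_B$; root productions of trees of least height provide such a choice. In the free group on $\Phi$, put
$$h_A(t)=f(c_A[t]),\qquad \Delta_A(t)=h_A(t)\,h_A(t_A)^{-1}.$$
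For a production $p$ with variables $B_1,\dots,B_k$ on the right, let $p^0=p(t_{B_1},\dots,t_{B_k})$. Let $p^i(s)$ be $p^0$ with its $i$th subtree replaced by $s$.

We maintain sets $T_A$ of $A$-trees, initially empty. Let $Z_A$ be the centralizer of $\Delta_A(T_A)$. The *probes* of $p$ are $p^0$ and the trees $p^i(s)$ with $s\in T_{B_i}$. The *probing procedure* obtains $h_A(t)$ for every $A$ and every probe $t$ with root $A$. If some such $\Delta_A(t)$ fails to commute with an element of $Z_A$, it adds that one tree to $T_A$ and repeats.

The centralizer of a subset of a free group is the whole group, a maximal cyclic subgroup, or trivial. Each addition shrinks $Z_A$, so $|T_A|\le2$. The procedure therefore stops with at most $2k_p+1$ probes for each $p$. Note that the trees $t_A$, the members of the sets $T_A$, and the immediate subtrees of probes are all probes.

**LEMMA 5:** When the procedure stops, the values obtained determine $f$ up to equivalence.

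*Proof:* Write $h_A(t)=u_Af(t)v_A$. For a production $p$ with left side $A$ and words $x_0,\dots,x_k$, put
$$\alpha_i=u_A\,x_0f(t_{B_1})x_1\cdots f(t_{B_{i-1}})x_{i-1}\,u_{B_i}^{-1}.$$
Multiplying out gives
$$h_A\bigl(p(s_1,\dots,s_k)\bigr)=\Bigl(\prod_{i=1}^k\alpha_i\Delta_{B_i}(s_i)\alpha_i^{-1}\Bigr)h_A(p^0).\tag{10}$$
In particular,
$$\alpha_i\Delta_{B_i}(s)\alpha_i^{-1}=\Delta_A(p^i(s))\,\Delta_A(p^0)^{-1}.\tag{11}$$

We first show by induction on trees that $Z_A$ centralizes $\Delta_A(t)$ for every $A$-tree $t=p(s_1,\dots,s_k)$. Let $z\in Z_A$. By the stopping rule, $z$ commutes with the right side of (11) for $s\in T_{B_i}$. So $\alpha_i^{-1}z\alpha_i\in Z_{B_i}$. By induction $z$ commutes with each $\alpha_i\Delta_{B_i}(s_i)\alpha_i^{-1}$. It also commutes with $\Delta_A(p^0)$, and hence with $\Delta_A(t)$ by (10).

Now let $g$ give the same values on the probes, and mark its quantities with primes. By (11) for $s\in T_{B_i}$, we have $\alpha_i^{-1}\alpha_i'\in Z_{B_i}$. So conjugation by $\alpha_i$ and by $\alpha_i'$ agree on $\Delta_{B_i}(s)$ for every $B_i$-tree $s$. A second induction using (10) gives $h_A'=h_A$ for all $A$. The case $A=S$ says that $g\sim f$. ∎

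*Proof of Theorem 3:* Suppose the component of $S$ is branching. Then finitely many $S$-trees can be combined into one, so some tree contains every production. Observing it leaves a finite set $\mathcal H$ of candidates. Lemma 4(b) supplies the second observation.

Assume from now on that the component of $S$ is not branching. Say that a component $C$ *governs* $B$ if $B$ labels a node off the spine of a pump at a variable of $C$. Composing contexts and replacing that subtree gives the following fact.

(∗) If $C$ governs $B$, then every tree whose root is reachable from $B$ occurs off the spine of a pump at any prescribed variable of $C$.

Call a component *principal* if no other component governs any of its variables. The component of $S$ is principal. The variables of a nonprincipal component are all governed by a principal one. To see this, take a governing component that is not reachable from any other governing component, and apply (∗).

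Let $C$ be principal and not branching. It governs none of its own variables, and each of its productions has at most one occurrence of a variable of $C$ on the right. Call the production an *exit* if there is none. Exits exist because trees are finite. They are transient: an exit cannot occur on the spine of a pump, and an occurrence off the spine would make a variable of $C$ governed.

Let $C$ be principal and branching. Since $S\notin C$, some production with left side outside $C$ has a variable of $C$ on the right. This production is transient, since a pump containing it would make another component govern that variable. So there are at most $\sum_{p\text{ transient}}k_p$ branching principal components.

*First stage.* For each transient production choose an $S$-tree containing it. By the last two paragraphs, every principal component has a variable in one of these trees. By (∗), every nontransient production occurs in a pump at a variable of some principal component, and hence in a pump at any variable of that component. Insert such pumps until the chosen trees together contain all productions. Observing these trees leaves a finite set $\mathcal H$ of candidates, which contains $f$.

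*Second stage.* In each principal component $C$ choose a variable $A_C$ and an $(S,A_C)$-context $c_C$. For the component of $S$ choose $S$ and the bare hole. Define the contexts $c_B$ for the probing procedure as follows.

- If $B$ lies in a principal component $C$, compose $c_C$ with an $(A_C,B)$-context, taken to be the bare hole when $B=A_C$.
- Otherwise choose a principal $C$ governing $B$ and a pump $d$ at $A_C$ with a $B$-subtree off its spine. Obtain $c_B$ by removing that subtree from $c_C[d[t_{A_C}]]$.

Every tree $c_B[t]$ needed by the procedure now lies in one of the following sets:

1. $\{c_C[t']:t'\text{ is an }A_C\text{-tree}\}$, where $C$ is principal and branching;
2. $\{c_C[d[s]]:d\text{ is a context from }A_C\text{ to the root of }s\}$, where $C$ is principal and not branching, and $s$ is a probe of an exit of $C$.

For branching $C$ this is immediate. For nonbranching $C$, the tree $c_B[t]$ has the form $c_C[d'[t']]$, where $t'$ is a probe with root in $C$, namely $t$ or $t_{A_C}$. Descending through the children that lie in $C$ leads from $t'$ to a probe of an exit.

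These sets are compressible by Lemma 4. When the procedure first needs a tree from one of them, $\mathcal O$ observes the single tree that the lemma provides for $\mathcal H$. Any member of $\mathcal H$ consistent with this answer agrees with $f$ on the whole set. It therefore supplies every value that will be needed from that set.

Thus $\mathcal O$ can complete the procedure, and Lemma 5 determines $f$. There are at most $\sum k_p$ sets of the first kind and $\sum(2k_p+1)$ of the second, both sums being over transient productions. Adding one first-stage observation for each transient production gives the stated bound. ∎
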